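# THE PRICE OF A CROWD: MINIMAX RATES FOR LEARNING TO PERSUADE IN LINEAR MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal who steers $I$ myopic agents through an unknown Markov game must trade her regret against violations of their incentive constraints. With $d$ linear features, horizon $H$ and $T$ episodes of bandit feedback, the best known bound on the sum of the two is $\tilde O(H^3d^{3/2}|\Omega|^{1/2}T^{2/3})$, where $\Omega$ is the range of her private information. We show that, once $T$ exceeds a polynomial in $d$ and $H$, the minimax rate is

$$\tilde\Theta\Big(H^{4/3}\big(d\min\{d,I\}\big)^{1/3}T^{2/3}+H\sqrt{\min\{|\Omega|,m,T\}\,T}\Big),$$

where $m$ is the number of actions per agent. Thus the cost of learning grows as the cube root of the number of agents until that number reaches $d$, and $\Omega$ may be infinite. We also determine the optimal trade-off between regret and violation in all of these parameters.

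## 1 INTRODUCTION

Platforms and regulators often face many self-interested participants at once. A navigation service, for example, can set tolls and can also choose what to tell each driver about the road. It seldom knows the drivers' payoffs in advance, and learning them requires recommendations that some drivers would rather ignore.

The paper *Steer a Crowd* [SaC] models this problem as Dynamic Incentive and Information Design (DIID). Its Theorem 4.4 bounds regret plus constraint violation by $\tilde O(H^3d^{3/2}|\Omega|^{1/2}T^{2/3})$ in linear Markov games. Its Theorem 4.1 shows that regret $T^\alpha$ forces violation $T^{1-\alpha/2}$, so the exponent $2/3$ is optimal.

That lower bound uses a game of constant size. It leaves open how the difficulty depends on the dimension, the horizon and the size of the crowd. The upper bound, in turn, is vacuous when the principal's private information is rich. We settle these dependences.

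**Main results and contributions** Write

$$D=d\min\{d,I\},\qquad M=\min\{|\Omega|,m\}.$$

- We prove that regret $\mathsf R\le HT/24$ forces violation of order $H^2T\sqrt{D/\mathsf R}+HD^{1/3}T^{2/3}+H\sqrt{MT}$, capped at $HT$ (Theorem 4.1).
- We give an algorithm with regret plus violation $\tilde O(H^{4/3}D^{1/3}T^{2/3}+H\sqrt{MT}+H^4d^{5/2}\sqrt T)$ (Theorem 4.6). In the leading term, $H^3$ improves to $H^{4/3}$ and $|\Omega|^{1/2}$ disappears. The factor $d^{3/2}$ improves to $d^{1/3}$ for a bounded number of agents, and to $d^{2/3}$ for any number.
- For large $T$, tuning one parameter matches the lower bound along the trade-off curve, up to logarithms (Corollary 5.1).

The results are statistical. We do not claim computational efficiency, and we have not optimized the lower-order term.

## 2 RELATED WORKS

Information design builds on Bayesian persuasion (Kamenica & Gentzkow, 2011) and Bayes correlated equilibrium (Bergemann & Morris, 2016). Dughmi & Xu (2016) showed that samples from the prior suffice for approximate one-shot persuasion, however large $\Omega$ is. Wu et al. (2022) studied learning in Markov persuasion processes with known receiver rewards. Trade-offs between regret and violation under bandit feedback were studied by Bernasconi et al. (2022), Cacciamani et al. (2023) and Bacchiocchi et al. (2024). Gan et al. (2023) applied reward-free exploration to a related principal-agent problem. These four works treat finite models without function approximation.

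The closest work is [SaC]. We keep its model, its metrics, and its plan of exploring first and then relaxing the estimated constraints. We also use optimistic value iteration (Jin et al., 2020), uncertainty as an exploration reward (Wang et al., 2020), and querying when uncertain (Li et al., 2008). Zanette et al. (2021) used reward-independent designs in contextual bandits to replace a factor $d$ by the logarithm of the number of actions. That idea is behind our factor $\min\{d,I\}$. The main difficulty here is to retain it when the transitions and the prior are unknown, so that neither contributes to the $T^{2/3}$ term.

**Notation** The symbols $\lesssim$, $\tilde O$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\iota=\log(2dHTIm|\mathcal A|/\delta)$. The letters $c,C$ denote absolute constants. We write $\|x\|_A=\sqrt{x^\top Ax}$, $\mathrm{Ham}$ for Hamming distance, and $\mathrm{clip}$ for projection onto $[0,1]$. Data $(\phi_k,Y_k)$ have *Gram matrix* $\Lambda=d^{-1}\mathrm{Id}+\sum_k\phi_k\phi_k^\top$ and *ridge estimate* $\Lambda^{-1}\sum_k\phi_kY_k$.

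## 3 PROBLEM SETUP

**Markov game** Each episode starts at a fixed state $s_1$. At step $h\in[H]$ the principal sees $s_h\in\mathcal S$ and takes a public action $a_h\in\mathcal A$. She then privately observes an independent draw $\omega_h\sim\psi_h$ from $\Omega$. She recommends a profile $b_h\in\mathcal B=\prod_{i\le I}\mathcal B_i$, and each agent sees only its own coordinate.

Write $x=(s,\omega,a,b)$. The mean rewards are $R_h(x)$ for the principal and $r_h^i(x)$ for agent $i$, and $s_{h+1}\sim P_h(\cdot|x_h)$. Realized rewards lie in $[0,1]$. Given $x_h$, the principal's reward, the vector of agents' rewards and the next state are independent of each other and of the past. The sets $\mathcal S$ and $\Omega$ are finite or countably infinite, $\mathcal A$ is finite, and $|\mathcal B_i|\le m$.

**Linear function approximation** For a known map $\phi$ into the unit ball of $\mathbb R^d$,

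$$R_h=\phi^\top\Theta_h,\qquad r_h^i=\phi^\top\theta_h^i,\qquad P_h(s'|\cdot)=\phi^\top\mu_h(s').$$

The vectors $\Theta_h$, $\theta_h^i$ and $\sum_sf(s)\mu_h(s)$, for $f:\mathcal S\to[0,1]$, have norm at most $\sqrt d$.

### 3.1 SOLUTION CONCEPT

A *scheme* is a pair $\sigma=(a,\nu)$ with $\nu:\Omega\to\Delta(\mathcal B)$. At step $h$, let $\langle f,\sigma\rangle(s)$ be the mean of $f(s,\omega,a,b)$ under $\omega\sim\psi_h$ and $b\sim\nu(\omega)$. A *policy* $\pi$ specifies, for each $(h,s)$, a distribution over $a$ and a map $\nu$ for each $a$. Its expected total reward is $V^\pi$.

Let $\Phi_i$ be the set of maps $\mathcal B_i\to\mathcal B_i$, and let $\Phi$ be the disjoint union of these sets, so $|\Phi|\le Im^m$. For $\varphi\in\Phi_i$ define

$$G_h^\varphi(x)=r_h^i(s,\omega,a,\varphi(b^i),b^{-i})-r_h^i(x),\qquad \mathrm{viol}_h(s,\sigma)=\max_{\varphi\in\Phi}\langle G_h^\varphi,\sigma\rangle(s)\in[0,1].$$

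A scheme is *$\rho$-obedient* if its violation is at most $\rho$, and *obedient* if it is zero. Obedience is the Bayes correlated equilibrium constraint. It can always be met by playing a correlated equilibrium for each $\omega$. The benchmark $V^\star$ is the supremum of $V^\pi$ over policies that use only obedient schemes.

### 3.2 PERFORMANCE METRICS AND ONLINE LEARNING

With $\sigma_h$ the scheme used at step $h$, set

$$\mathrm{SubOpt}^\pi=(V^\star-V^\pi)_+,\qquad \mathrm{CV}^\pi=\max_i\sum_h\mathbb E^\pi\max_{\varphi\in\Phi_i}\langle G_h^\varphi,\sigma_h\rangle(s_h)\le\sum_h\mathbb E^\pi\mathrm{viol}_h(s_h,\sigma_h).$$

The principal does not know $\Theta,\theta,\mu$ or $\psi$. In episode $t$ she announces $\pi^t$, the agents comply, and she observes the trajectory and all realized rewards. Her losses are $\mathrm{Reg}(T)=\sum_t\mathrm{SubOpt}^{\pi^t}$ and $\mathrm{CV}(T)=\sum_t\mathrm{CV}^{\pi^t}$.

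For minimax statements, $\mathfrak M$ is the class of games with given $d\ge6$, $H\ge2$ and $I\ge2$, and any state space. In this class $m\ge2$, $|\mathcal A|\ge2$ and $|\Omega|$ are upper bounds on the corresponding sizes.

## 4 INCENTIVE AND INFORMATION DESIGN WITH BANDIT FEEDBACK

### 4.1 Trade-off between Regret and Constraint Violation

Define

$$F(\mathsf R)=\min\Big\{HT,\ H^2T\sqrt{D/\mathsf R}+HD^{1/3}T^{2/3}+H\sqrt{MT}\Big\}.$$

**Theorem 4.1 (Lower bound)** *Suppose an algorithm has $\mathbb E\,\mathrm{Reg}(T)\le\mathsf R\le HT/24$ and $\mathbb E\,\mathrm{CV}(T)\le\mathsf V$ on every game in $\mathfrak M$. Then $\mathsf V\ge cF(\mathsf R)$.*

**A hard instance** There are $J$ live states and a sink. Agent 1 stays or quits, and agent 2 accepts or vetoes. The binary actions of the principal and of $k-1$ indifferent agents form a vector $z\in\{\pm1\}^k$. Live state $j$ at step $h$ hides a vector $v_{h,j}\in\{\pm1\}^k$.

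Table 1: Mean rewards at live state $j$. The sink always follows the last row.

| Profile | Principal | Agent 1 | Agent 2 | Next state |
|---|---|---|---|---|
| stay, accept | $1$ | $\frac12$ | $1$ | uniform on $[J]$ |
| quit, accept (a *probe*) | $0$ | $\frac12+\frac\varepsilon k\mathrm{Ham}(z,v_{h,j})$ | $0$ | sink |
| either, veto | $0$ | $\frac12$ | $1$ | sink |

Agent 1 is willing to stay only if the crowd plays $z=v_{h,j}$. Only probes carry information about $v$. A probe forfeits the rest of the episode and violates the constraint of agent 2. This gives the first two terms in the sum defining $F$, and a second instance, which hides the prior, gives the third. The proof is in Appendix B.

### 4.2 Algorithm Design and Theoretical Guarantee

We begin with two tools, both proved in Appendix C. The first limits how much the state distribution can depend on the data.

**Lemma 4.2 (Domination)** *There are distributions $\bar\mu_h$ on $\mathcal S$, with $\bar\mu_1$ the point mass at $s_1$, such that $P_{h-1}(\cdot|x)\le2d\,\bar\mu_h$ for all $x$ and $h\ge2$.*

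The algorithm does not need to know $\bar\mu_h$. The second tool builds a scheme from samples of the prior. In its statement, $\langle g,\nu\rangle$ is the mean of $g(\omega,b)$ under $\omega\sim\psi$ and $b\sim\nu(\omega)$.

**Lemma 4.3 (Signaling from samples)** *Let $q:\Omega\times\mathcal B\to[0,1]$ and $g_\varphi:\Omega\times\mathcal B\to[-1,1]$, $\varphi\in\Phi$, be given. Assume $\mathcal N=\{\nu:\langle g_\varphi,\nu\rangle\le0\ \forall\varphi\}$ is nonempty. Let $t\ge2$, $L\ge\log(t+1)$ and $M_0=\min\{|\Omega|,\log|\Phi|\}$. There is a deterministic rule that maps $t$ independent samples from $\psi$ to a map $\hat\nu$ and a number $\hat v\in[0,1]$ such that, with probability at least $1-3e^{-L}$,*

$$\hat v\ge\sup_{\nu\in\mathcal N}\langle q,\nu\rangle-C\sqrt{L/t},\qquad \langle q,\hat\nu\rangle\ge\hat v-C\sqrt{L/t},\qquad \max_\varphi\langle g_\varphi,\hat\nu\rangle\le C\sqrt{(L+M_0)/t}.$$

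Note that $M_0\lesssim M$, and that $M_0$ enters only the last inequality.

**Reward models** A *model* for step $h$ consists of estimates $\hat r^i(x)\in[0,1]$ and a width $u(s,\omega,a)\ge0$. It is *valid* at $(s,\omega)$ if $|\hat r^i-r_h^i|\le u$ there for all $i,a,b$. It is *reliable* if $u\le1$ and the invalid pairs have $\bar\mu_h\otimes\psi_h$-mass at most $1/(4dT^2)$. The trivial model, with $u\equiv1$, is reliable.

Both phases of the algorithm use one subroutine, STEER. Its inputs are a number of rounds $N$, a threshold $\tau$, slacks $\rho_h\in[0,1]$, models $(\hat r_h^0,u_h^0)$, and a mode. Each call starts with no data. Put

$$\tau_*=\frac1{12H^2d^{3/2}}.$$

**The guard** Ordinary reward-free exploration can leave rare states poorly covered, which puts extra powers of $d$ and $H$ into the leading term. We handle those states online.

For each $h$, a *guard* keeps a record of points $x$ and the agents' rewards there, with Gram matrix $\Gamma_h$. It *publishes* $\bar\Gamma_h:=\Gamma_h$ and its clipped ridge predictions at the start, and again whenever $\det\Gamma_h>2\det\bar\Gamma_h$. The published model has width $\gamma_0\max_b\|\phi(x)\|_{\bar\Gamma_h^{-1}}$, where $\gamma_0=C\sqrt{d\iota}$. A triple $(s,\omega,a)$ is *flagged* if this width exceeds $\tau$.

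At each triple, the *working model* $(\hat r_h,u_h)$ is whichever of the input and published models has the smaller width. Let $\hat G_h^\varphi$ be $G_h^\varphi$ computed from $\hat r_h$. A new *epoch* starts after any guard publishes.

**The objective** In round $t$ the subroutine optimizes the reward $f_h^t=\alpha R_h+e_h^t$.

- In mode *exploit*, $\alpha=1/H$ and $e_h^t=0$.
- In mode *explore $j$*, $\alpha=0$, $e_j^t=\min\{1,\|\phi\|_{(\Lambda^t)^{-1}}/\tau_*\}$, and $e_h^t=0$ for $h\ne j$. Here $\Lambda^t$ is the Gram matrix of a separate data set, the *survey*, before round $t$.

In both modes $U^t(\pi):=\mathbb E^\pi\sum_hf_h^t(x_h)$ lies in $[0,1]$. Let $\beta=Cd\sqrt\iota$, and let $\mathcal Q$ be the finite net defined in Appendix A.

---

**Subroutine STEER**, round $t=1,\dots,N$

1. Set $V_{H+1}=0$. For $h=H,\dots,1$:
   - Use the second episodes (line 4) of the current epoch to form the Gram matrix $\Sigma_h$ and ridge estimate $\hat w_h$. The target is $\alpha\cdot(\text{principal's realized reward})+V_{h+1}(s_{h+1})$.
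   - Choose $Q_h\in\mathcal Q$ within $1/T$ of $\mathrm{clip}(e_h^t+\phi^\top\hat w_h+\beta\|\phi\|_{\Sigma_h^{-1}})$.
   - For each $(s,a)$, apply Lemma 4.3 to the $t-1$ stored samples of $\omega_h$, with $L=\tilde\Theta(d^2/\tau^2)$ and
   $$q=Q_h,\qquad g_\varphi=\tfrac15\big(\hat G_h^\varphi-2u_h-\rho_h-2/T\big).$$
   For $t\le2$ use a fixed arbitrary output. Let $V_h(s)$ be the largest $\hat v$ over $a$, and let $\hat\sigma_h(s)$ be the corresponding scheme.
2. Let $\pi^t$ follow $\hat\sigma_h$, except that at a flagged triple it recommends $\arg\max_b\|\phi\|_{\bar\Gamma_h^{-1}}$, with ties broken in a fixed order.
3. Play $\pi^t$. Store $\omega_1,\dots,\omega_H$ and discard all other observations.
4. Play $\pi^t$ a second time. Add each flagged step to its guard's record. In mode *explore $j$*, add step $j$ to the survey if it is not flagged.

---

Let $p_h^t(s)$ be the probability over $\omega$ that $\pi^t$ meets a flag at $(h,s)$, and put $p^t=\sum_h\mathbb E^{\pi^t}p_h^t(s_h)$. Let $\Pi_\rho$ be the set of policies whose schemes at step $h$ are $\rho_h$-obedient at every state.

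**Lemma 4.4 (Guarantee of STEER)** *Let $\tau\in[\tau_*,1]$, $T\ge 2$ and $N\le T$, and let the input models be reliable. There are numbers $1/T\le\zeta_t\lesssim(d/\tau+\sqrt M)/\sqrt t$ such that the following hold with probability at least $1-\delta/(4H)$.*

*(a) For each $t$ and $h$ there is a set of good states that contains $s_h$ with probability at least $1-1/T$ under every policy. At a good state $s$, with $a$ the action of $\pi^t$,*

$$\mathrm{viol}_h(s,\pi_h^t(s))\le\rho_h+4\,\mathbb E_\omega\min\{\tau,u_h^0(s,\omega,a)\}+6p_h^t(s)+\zeta_t.$$

*(b) $\sum_tp^t\lesssim Hd\sqrt N/\tau$.*

*(c) $\sum_t\big(\sup_{\pi\in\Pi_\rho}U^t(\pi)-U^t(\pi^t)\big)_+\lesssim(H^{3/2}d^2+Hd/\tau)\sqrt N$.*

The proof is in Appendix D. The full algorithm makes $H+1$ calls.

---

**Algorithm 1** (parameter $n$)

1. **Exploration phase.** For $j=1,\dots,H$, run STEER in mode *explore $j$* with $N=n$, $\tau=1/H$ and trivial models. Use $\rho_j=1$ and $\rho_h=1/H$ for $h\ne j$.
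2. **Estimation phase.** Let $\Lambda_j$ be the final Gram matrix of survey $j$, and let $\hat r_j^0$ be its clipped ridge predictions. Set $u_j^0=\min\{1,\gamma\max_b\|\phi\|_{\Lambda_j^{-1}}\}$, where $\gamma=C\sqrt{\min\{d,I\}\iota}$.
3. **Exploitation phase.** For the remaining episodes, run STEER in mode *exploit* with these models, $\tau=\tau_*$ and $\rho\equiv0$.

---

The exploration phase never reads the rewards in the surveys, which is what permits this small value of $\gamma$.

**Lemma 4.5 (Exploration guarantee)** *Exclude the failure events of Lemma 4.4 for the exploration calls, and a further event of probability at most $\delta/2$. Then the models $(\hat r_j^0,u_j^0)$ are reliable. Moreover, every policy $\pi$ that is $1/H$-obedient everywhere satisfies*

$$\mathbb E^\pi\min\{\tau_*,u_j^0(s_j,\omega_j,a_j)\}\lesssim\sqrt{D/n}\qquad\text{for all }j.$$

**Theorem 4.6 (Analysis of Algorithm 1)** *For any integer $1\le n\le T/(4H^2)$, with probability at least $1-\delta$,*

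$$\mathrm{Reg}(T)\lesssim H^2n+H^4d^{5/2}\sqrt T,\qquad \mathrm{CV}(T)\lesssim HT\sqrt{D/n}+Hn+H\sqrt{MT}+H^3d^{5/2}\sqrt T.$$

*In particular, if $T\ge64DH^4$, then $n=\lfloor(DT^2/H^2)^{1/3}\rfloor$ gives*

$$\mathrm{Reg}(T)+\mathrm{CV}(T)\lesssim H^{4/3}D^{1/3}T^{2/3}+H\sqrt{MT}+H^4d^{5/2}\sqrt T.\tag{1}$$

Both results are proved in Appendix E. For $T<64DH^4$, inequality (1) holds for any algorithm, since the left side is at most $2HT$. The first two terms of (1) never exceed the bound of [SaC]. Neither does the third once $T\ge d^6H^6$, and the bound of [SaC] is itself trivial for $T\le d^{9/2}H^6$.

## 5 THE MINIMAX FRONTIER

**Corollary 5.1** *Let $T\ge d^{13}H^{16}$. Over $\mathfrak M$, the minimax value of $\mathbb E[\mathrm{Reg}(T)+\mathrm{CV}(T)]$ is*

$$\tilde\Theta\big(H^{4/3}D^{1/3}T^{2/3}+H\sqrt{\min\{M,T\}T}\big).$$

*Moreover, there is $\mathsf R_0=\tilde O(H^4d^{5/2}\sqrt T)$ with the following property. For every $\mathsf R\in[\mathsf R_0,HT/24]$, the least worst-case expected violation among algorithms with worst-case expected regret at most $\mathsf R$ is $\tilde\Theta(F(\mathsf R))$.*

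**Proof** Take $\delta=1/T$, so the failure event adds at most $H$ to each expectation. Since $D\ge d$, the assumption on $T$ gives

$$H^4d^{5/2}\sqrt T\le H^{4/3}D^{1/3}T^{2/3},\qquad H^3d^{5/2}\sqrt T\le HD^{1/3}T^{2/3}.$$

The first upper bound now follows from (1) and the trivial bound. For the second, take $n=\lfloor\min\{\mathsf R/(C\iota^CH^2),\,D^{1/3}T^{2/3}/4\}\rfloor$, which is admissible because $T\ge DH^6$. The lower bounds follow from Theorem 4.1. For the sum, either its worst-case value exceeds $HT/24$, or we apply the theorem with $\mathsf R=\mathsf V$ equal to that value. ∎

In terms of exponents, regret $T^\alpha$ with $1/2<\alpha<1$ costs violation $T^{\max\{1-\alpha/2,\,2/3\}}$. So the lower-bound curve of [SaC] is attained for $\alpha\le2/3$ and cannot be attained for $2/3<\alpha<1$.

## A STANDARD FACTS

Facts (F1) and (F2) are from Abbasi-Yadkori et al. (2011). In both, $\phi_1,\phi_2,\dots$ are at most $T$ vectors in the unit ball, with successive Gram matrices $\Lambda_k$.

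**(F1)** Suppose $\phi_k$ is predictable and $Y_k\in[0,2]$ has conditional mean $\phi_k^\top w$, where $\|w\|\le2\sqrt d$. With probability at least $1-\delta'$, all the ridge estimates satisfy

$$\|\hat w_k-w\|_{\Lambda_k}\le2+\sqrt{d\log(1+T)+2\log(1/\delta')}.$$

**(F2)** We have $\det\Lambda_k\le(1+T)^d\det\Lambda_0$ and $\sum_k\min\{1,\|\phi_k\|^2_{\Lambda_{k-1}^{-1}}\}\le2d\log(1+T)$.

**(F3)** For adapted $X_t\in[0,1]$, with probability at least $1-\delta'$, we have $\sum_t\mathbb E_{t-1}X_t\le2\sum_tX_t+2\log(1/\delta')$. This is Markov's inequality for the supermartingale $\exp\sum_t(\frac12\mathbb E_{t-1}X_t-X_t)$.

**(F4)** Let $v$ be uniform on a hypercube. Consider the KL divergence between the laws of the data under $v$ and under $v$ with one coordinate flipped. If its average over $v$ and the coordinate is at most $1/2$, then every randomized estimator of $v$ errs on at least a quarter of the coordinates in expectation. This is Assouad's lemma combined with the inequalities of Pinsker and Jensen.

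**The net.** Let $\mathcal Q$ be a $1/T$-net, in supremum norm, of the functions

$$\mathrm{clip}\big(\min\{1,\|\phi\|_A\}+\phi^\top w+\|\phi\|_{A'}\big),\qquad \|w\|\le2dT,\quad 0\preceq A\preceq d\tau_*^{-2}\mathrm{Id},\quad 0\preceq A'\preceq d\beta^2\mathrm{Id}.$$

This class contains every function that STEER rounds. Since $|\|\phi\|_A-\|\phi\|_B|\le\|A-B\|^{1/2}$, covering the parameters gives $\log|\mathcal Q|=O(d^2\log(2dHT\beta))$.

## B PROOF OF THEOREM 4.1: LOWER BOUND

### B.1 Unknown rewards

Set $k=\min\{I-1,d-3\}$, $J=\lfloor(d-3)/k\rfloor$, $\ell=\lfloor H/2\rfloor$ and $\mathcal L=\{2,\dots,\ell+1\}$. Then $k^2J\ge D/8$ and $\ell\ge H/3$. Put

$$K=\min\{\mathsf V,2\mathsf R/H\},\qquad \varepsilon=\tfrac14\min\{1,k\sqrt{\ell J/K}\}.$$

Use Table 1 with $|\Omega|=1$, starting at a live state. At steps outside $\mathcal L$, replace $\varepsilon$ by $0$. Agent 1 has Bernoulli rewards. All other rewards are deterministic, and agents $3,\dots,I$ receive $0$.

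**Linearity.** Let $\chi_1,\chi_2,\chi_3$ be the indicators of the three rows. Padding with zeros, take

$$\phi=2^{-1/2}\big(\chi_1,\chi_2,\chi_3,\ \chi_2k^{-1/2}\mathbf e_j\otimes z\big),\qquad \theta_h^1=2^{-1/2}\big(1,1+\varepsilon,1,\ -\varepsilon k^{-1/2}(v_{h,j})_j\big).$$

Take also $\Theta_h=\sqrt2(1,0,0,0)$, $\theta_h^2=\sqrt2(1,0,1,0)$ and $\mu_h=\sqrt2(\mathrm{Unif}[J],\delta_{\rm sink},\delta_{\rm sink},0)$. The required squared norms are at most $\max\{6,2+J/32\}\le d$, so the game is in $\mathfrak M$. Recommending (stay, accept) with $z=v_{h,j}$ is obedient, so $V^\star=H$.

**There are few probes.** An episode contains at most one probe. The deviation from accept to veto shows that $\mathrm{CV}^\pi$ is at least the probability of a probe. An episode with a probe in $\mathcal L$ earns at most $H/2$. Hence, for every $v$, the expected total number of probes in $\mathcal L$ is at most $K$.

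Flipping one coordinate of $v_{h,j}$ affects only probes at $(h,j)$. It moves a Bernoulli mean in $[1/2,3/4]$ by $\varepsilon/k$, which costs KL divergence at most $\frac{16}3(\varepsilon/k)^2$ per probe. By the chain rule, the average divergence in (F4) is at most

$$\frac{16}3\cdot\frac{\varepsilon^2}{k^2}\cdot\frac K{\ell J}\le\frac13.$$

**A good policy decodes $v$.** Fix an episode $t$. For $h\in\mathcal L$, let $q_{h,j}\le1/J$ be the probability under $\pi^t$ that $s_h=j$ and (stay, accept) is recommended. Draw $\hat v_{h,j}$ from the law of $z$ given this event, or arbitrarily if $q_{h,j}=0$. The transitions do not depend on $v$, so $\hat v$ is an estimator.

Let $\Delta_{h,j}\in[0,1]$ be the mean of $\mathrm{Ham}(\hat v_{h,j},v_{h,j})/k$ over this draw. The deviation from stay to quit gives $\mathrm{CV}^{\pi^t}\ge\varepsilon\sum q_{h,j}\Delta_{h,j}$. Also $\mathrm{SubOpt}^{\pi^t}\ge\sum(1/J-q_{h,j})$. Therefore

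$$\mathrm{CV}^{\pi^t}+\varepsilon\,\mathrm{SubOpt}^{\pi^t}\ge\frac\varepsilon J\sum_{h\in\mathcal L,\,j\in[J]}\Delta_{h,j}.$$

By (F4), the right side has mean at least $\varepsilon\ell/4$ for uniform $v$. Summing over $t$ and using $\mathsf R\le\ell T/8$ gives

$$\mathsf V\ge\varepsilon\ell T/8\ge cHT\min\{1,\sqrt{HD/K}\}.$$

Substituting $K\le2\mathsf R/H$ gives $\mathsf V\ge c\min\{HT,H^2T\sqrt{D/\mathsf R}\}$. Substituting $K\le\mathsf V$ and solving for $\mathsf V$ gives $\mathsf V\ge c\min\{HT,HD^{1/3}T^{2/3}\}$.

### B.2 Unknown prior

If $M\le2$, the last bound already covers the term $H\sqrt{MT}$. Otherwise let $J=\lfloor M/3\rfloor$ and $\varepsilon=\frac1{32}\min\{1,\sqrt{J/T}\}$. There is one state and one principal action, and only agent 1 has a choice. For hidden signs $v_{h,j}$, let

$$\Omega=[J]\times\{\pm\},\qquad \psi_h(j,\pm)=\frac{1\pm\varepsilon v_{h,j}}{2J}.$$

The agent has $3J$ actions. Action $j$ pays it $1/2$ and pays the principal $1$ if $\omega\in\{(j,+),(j,-)\}$. Action $(j,\pm)$ pays the agent $1$ if $\omega=(j,\pm)$. All other payoffs are $0$, and all rewards are deterministic. The features $(1,R,r^1)/\sqrt3$ place the game in $\mathfrak M$.

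Consider recommending $j$ always at the less likely point of block $j$, and with probability $(1-\varepsilon)/(1+\varepsilon)$ at the other point, and otherwise recommending the action $\omega$. This scheme is obedient, so $V^\star\ge(1-\varepsilon)H$.

Fix $t,h,j$, and let $y_\pm$ be the probability that $\pi^t$ recommends $j$ at $(j,\pm)$. The better of the two deviations $j\mapsto(j,\pm)$ gains

$$\frac1{4J}\big|(y_+-y_-)+\varepsilon v_{h,j}(y_++y_-)\big|.$$

Set $\hat v_{h,j}=1$ if $y_-\ge y_+$, and $\hat v_{h,j}=-1$ otherwise. When $\hat v_{h,j}\ne v_{h,j}$, the gain is at least $\varepsilon(y_++y_-)/(4J)$. Moreover,

$$\frac1{4J}\sum_{h,j}(2-y_+-y_-)\le H-V^{\pi^t}\le\mathrm{SubOpt}^{\pi^t}+\varepsilon H.$$

The deviations for different $j$ combine into one element of $\Phi_1$, so

$$\mathrm{CV}^{\pi^t}\ge\frac\varepsilon{2J}\mathrm{Ham}(\hat v,v)-\varepsilon\big(\mathrm{SubOpt}^{\pi^t}+\varepsilon H\big).$$

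Flipping one sign costs KL divergence at most $\frac{T\varepsilon}J\log\frac{1+\varepsilon}{1-\varepsilon}\le3T\varepsilon^2/J\le\frac12$. By (F4), $\mathbb E\,\mathrm{Ham}(\hat v,v)\ge HJ/4$. Thus

$$\mathsf V\ge\varepsilon HT\big(\tfrac18-\tfrac1{24}-\tfrac1{32}\big)\ge c\min\{HT,H\sqrt{MT}\}.$$

Together with Appendix B.1, this proves the theorem. ∎

## C PROOFS OF LEMMAS 4.2 AND 4.3

### C.1 Proof of Lemma 4.2

We use a barycentric spanner (Awerbuch & Kleinberg, 2008). In the span of the features, choose a basis $\phi(x_1),\dots,\phi(x_{d'})$ whose absolute determinant is at least half the supremum over such bases. By Cramer's rule, every $\phi(x)$ has coefficients in $[-2,2]$ in this basis. Linearity gives $P_{h-1}(\cdot|x)\le2\sum_jP_{h-1}(\cdot|x_j)$. Take $\bar\mu_h$ to be the average of these $d'\le d$ distributions. ∎

### C.2 Proof of Lemma 4.3

**Case 1: $\log|\Phi|\le|\Omega|$.** We run multiplicative weights over the constraints, as in Agrawal & Devanur (2015). Each constraint has its own learning rate, as in Gaillard et al. (2014).

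For each target $v\in\{0,1/t,\dots,1\}$, add the constraint function $g_0=v-q$. Set

$$L_0=2L,\qquad L_\varphi=2L+\log|\Phi|,\qquad \eta_j=\min\{1/2,\sqrt{L_j/t}\}\quad(j\in\{0\}\cup\Phi).$$

Start from $W_{0,0}=1$ and $W_{0,\varphi}=1/|\Phi|$. With $\omega^1,\dots,\omega^t$ the samples, define

$$\nu_k(\omega)\in\arg\min_b\sum_j\eta_jW_{k-1,j}\,g_j(\omega,b),\qquad W_{k,j}=W_{k-1,j}\big(1+\eta_jg_j(\omega^k,\nu_k(\omega^k))\big).$$

Let $\bar\nu$ be the uniform mixture of $\nu_1,\dots,\nu_t$. *Accept* $v$ if $\sum_jW_{t,j}\le2e^L$. Output the largest accepted $v$ and its $\bar\nu$, or a fixed default if none is accepted.

Suppose some $\nu\in\mathcal N$ has $\langle q,\nu\rangle\ge v$. Since $\nu_k$ minimizes pointwise, the conditional mean increment of $\sum_jW_{k,j}$ is at most $\sum_j\eta_jW_{k-1,j}\langle g_j,\nu\rangle\le0$. By Markov's inequality, $v$ is accepted with probability at least $1-e^{-L}$. There is such a target within $1/t$ of the supremum, which gives the first claim.

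Now let $v$ be any accepted target, and put $S_j=\sum_kg_j(\omega^k,\nu_k(\omega^k))$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\eta_jS_j-\eta_j^2t\le\log(2e^L/W_{0,j})\le L_j.$$

Hence $S_j/t\le2\sqrt{L_j/t}$; when $\eta_j=1/2$ this follows directly from $S_j\le t$. By the Azuma–Hoeffding inequality, $\langle g_j,\bar\nu\rangle\le S_j/t+\sqrt{2L_j/t}$ for all $j$ and all targets, except with probability $2(t+1)e^{-2L}\le2e^{-L}$. So $\langle g_j,\bar\nu\rangle\le4\sqrt{L_j/t}$. Taking $j=0$ and $j\in\Phi$ gives the other two claims.

**Case 2: $|\Omega|<\log|\Phi|$.** Mix the empirical law of the first $\lfloor t/2\rfloor$ samples with the uniform law, giving the latter weight $1/t$. The result $\hat\psi$ has full support. Hoeffding's inequality and a union bound over $2^{|\Omega|}$ sign patterns give

$$\|\hat\psi-\psi\|_1\le\zeta:=C\sqrt{(L+|\Omega|)/t}$$

with probability at least $1-e^{-L}$. Let $\hat\nu$ maximize the $\hat\psi$-mean of $q$, subject to the $\hat\psi$-mean of each $g_\varphi$ being at most $\zeta$. On this event the program is feasible, and $\langle g_\varphi,\hat\nu\rangle\le2\zeta$.

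For the value we use dual prices, in the spirit of Devanur & Hayes (2009). Let $\lambda\ge0$ be optimal multipliers. By full support, $\hat\nu(\omega)$ maximizes $q-\sum_\varphi\lambda_\varphi g_\varphi$ at every $\omega$. If $\lambda_\varphi>0$, the empirical constraint is tight, so $\langle g_\varphi,\hat\nu\rangle\ge0$. Integrating against the true prior, every $\nu\in\mathcal N$ satisfies

$$\langle q,\hat\nu\rangle-\langle q,\nu\rangle\ge\sum_\varphi\lambda_\varphi\big(\langle g_\varphi,\hat\nu\rangle-\langle g_\varphi,\nu\rangle\big)\ge0.$$

Let $\hat v$ be the empirical value of $\hat\nu$ on the remaining samples. Hoeffding's inequality gives $|\hat v-\langle q,\hat\nu\rangle|\le C\sqrt{L/t}$, except with probability $2e^{-L}$. ∎

## D PROOF OF LEMMA 4.4

Condition on everything before the call. Let $\boldsymbol\omega$ be the array of external parameters of all first episodes of the call, which we may draw in advance. Given $\boldsymbol\omega$ and the earlier rounds, each second episode is a fresh trajectory of $\pi^t$. We use $O(H)$ events below, each with failure probability $\delta'=c\delta/H^2$.

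**Step 1: the guard.** By (F1) and a union bound over agents, all published models are valid everywhere.

At the start of a round, $\Gamma_h\succeq\bar\Gamma_h$ and $\det\Gamma_h\le2\det\bar\Gamma_h$, so $\Gamma_h\preceq2\bar\Gamma_h$. Each new entry of the record therefore has $\|\phi\|^2_{\Gamma_h^{-1}}\ge\tau^2/(2\gamma_0^2)$. By (F2), a record never has more than

$$N_0=4d\gamma_0^2\tau^{-2}\log(1+T)\lesssim d^2/\tau^2$$

entries, and there are at most $1+Hd\log_2(1+T)$ epochs. Since $\min\{N,N_0\}\le\sqrt{NN_0}$, applying (F3) to the flags at each step gives (b).

**Step 2: reusing the stored samples.** The inputs to Lemma 4.3 depend on $\boldsymbol\omega$ through $Q_h$ and the guard's record. We control this by a change of measure, in the spirit of max-information (Dwork et al., 2015).

Fix $h$ and a possible record $\mathsf z$. This record determines the working model. Let $\mathcal E(\mathsf z)$ be the following event, which depends only on $\boldsymbol\omega$: for some $t\ge3$ and $Q\in\mathcal Q$, the states at which the conclusion of Lemma 4.3 fails for some $a$ have $\bar\mu_h$-mass above $1/(4dT)$. The lemma applies at each $(s,a)$, because playing a correlated equilibrium of $\hat r_h$ at every $\omega$ is feasible. By Markov's inequality and a union bound,

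$$\mathbb P(\mathcal E(\mathsf z))\le\delta_0:=12dT^2|\mathcal A||\mathcal Q|e^{-L}.$$

Define a reference law for records, generating the entries in order. Draw $s\sim\bar\mu_h$, $\omega\sim\psi_h$ and $a$ uniformly. Choose $b$ by the guard's maximization rule, which the earlier entries determine. Then draw the agents' rewards from their true law. The reference law does not depend on $\boldsymbol\omega$.

Let $Z_1,Z_2,\dots$ be the actual entries. Given $\boldsymbol\omega$ and the earlier rounds, Lemma 4.2 bounds the law of $(s_h,\omega_h,a_h)$ in a second episode by $2d|\mathcal A|$ times its reference law. The next entry, if there is one, arrives in one of at most $T$ rounds. Its conditional law is therefore at most $2dT|\mathcal A|$ times the reference kernel.

By induction, the sub-probability law of $Z_{1:k}$ given $\boldsymbol\omega$ is at most $(2dT|\mathcal A|)^k$ times the reference law. Fubini's theorem gives

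$$\mathbb P\big(\exists k:\ \mathcal E(Z_{1:k})\big)\le(N_0+1)(2dT|\mathcal A|)^{N_0}\delta_0.$$

We choose $L=\tilde\Theta(d^2/\tau^2)$ so that this is at most $\delta'$.

Call $s$ *good* for $(t,h)$ if both of the following hold:

- the conclusion of Lemma 4.3 holds at $s$ for every $a$;
- the input model is invalid at $(s,\omega)$ with $\psi_h$-probability at most $1/T$.

Each requirement fails on $\bar\mu_h$-mass at most $1/(4dT)$, the second by reliability and Markov's inequality. Hence $s_1$ is good. By Lemma 4.2, every transition leads to a state that is not good with probability at most $1/T$.

Put $\xi_t=C\sqrt{L/t}$ and $\zeta_t=C\sqrt{(L+M_0)/t}$, with $C$ large. For $t\le2$ these exceed $1$, so the bounds below are trivial and we drop the first requirement.

**Step 3: obedience.** At a good state, every scheme $\sigma=(a,\nu)$ satisfies

$$|\langle\hat G_h^\varphi-G_h^\varphi,\sigma\rangle(s)|\le2\,\mathbb E_\omega u_h(s,\omega,a)+2/T.$$

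This has two consequences. First, every $\rho_h$-obedient scheme is feasible in Lemma 4.3. Second,

$$\mathrm{viol}_h(s,\hat\sigma_h(s))\le\rho_h+4\,\mathbb E_\omega u_h+\zeta_t.$$

We have $u_h\le\min\{\tau,u_h^0\}+\mathbf 1\{\text{flag}\}$. Overriding the recommendation at flagged triples changes each mean gain by at most $2p_h^t(s)$. This proves (a).

**Step 4: regression.** Fix a round $t_0$ at which an epoch may start, and condition on $\boldsymbol\omega$ and the rounds before $t_0$. The working models of that epoch are then fixed. Within the epoch, $V_{h+1}$ is determined by $(Q_{h+1},t)$, so it ranges over a fixed set of at most $T|\mathcal Q|$ functions into $[0,1]$.

Apply (F1) to each of these functions and take a union bound, also over $t_0$. For $\beta=Cd\sqrt\iota$ with $C$ large, in every round,

$$\min\{1,f_h^t+P_hV_{h+1}\}-\tfrac1T\ \le\ Q_h\ \le\ f_h^t+P_hV_{h+1}+B_h^t+\tfrac1T,\tag{2}$$

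where $B_h^t=\min\{1,2\beta\|\phi\|_{\Sigma_h^{-1}}\}$.

**Step 5: values.** Let $\pi\in\Pi_\rho$ have value functions $Q_h^\pi,V_h^\pi\in[0,1]$ for the reward $f^t$. We claim that $V_h\ge V_h^\pi-3(H-h+1)\xi_t$ at good states. This is clear for $h=H+1$. If it holds at $h+1$, then (2) and Step 2 give

$$Q_h\ge Q_h^\pi-3(H-h)\xi_t-2/T$$

everywhere. By Step 3 the schemes of $\pi$ are feasible at good states, so the first inequality of Lemma 4.3 loses at most a further $\xi_t$. Since $\xi_t\ge1/T$, the claim follows. In particular,

$$V_1(s_1)\ge\sup_{\pi\in\Pi_\rho}U^t(\pi)-3H\xi_t.$$

The second inequality of Lemma 4.3 gives $V_h(s)\le\langle Q_h,\pi_h^t(s)\rangle(s)+p_h^t(s)+\xi_t$ at good states. Take expectations under $\pi^t$, add $1/T$ for the other states, apply (2), and telescope:

$$V_1(s_1)\le U^t(\pi^t)+\sum_h\mathbb E^{\pi^t}B_h^t(x_h)+p^t+3H\xi_t.$$

For each $h$, apply (F3), then (F2) within each of the $\tilde O(dH)$ epochs, then the Cauchy–Schwarz inequality. This gives

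$$\sum_t\mathbb E^{\pi^t}B_h^t(x_h)\lesssim\beta\sqrt{d\cdot dH\cdot N}\lesssim d^2\sqrt{HN}.$$

Combining the last three displays with (b) and $\sum_t\xi_t\lesssim d\sqrt N/\tau$ proves (c). ∎

## E PROOF OF THEOREM 4.6: UPPER BOUND

### E.1 Proof of Lemma 4.5

**Reliability.** If $d\le I$, then (F1) and a union bound over agents and steps make the models valid everywhere.

Suppose $I<d$. Call $j$ never reads the agents' rewards in its survey. We may therefore generate the whole call first and draw those rewards afterwards, independently given the surveyed points. Let $\phi_k$ be the surveyed features, $\epsilon_k^i$ the reward noises, and $\hat\theta_j^i$ the ridge estimate. For fixed $x$,

$$\phi(x)^\top(\hat\theta_j^i-\theta_j^i)=\sum_k\phi(x)^\top\Lambda_j^{-1}\phi_k\,\epsilon_k^i-d^{-1}\phi(x)^\top\Lambda_j^{-1}\theta_j^i.$$

The last term is at most $\|\phi(x)\|_{\Lambda_j^{-1}}$ in absolute value. The squared coefficients of the noises sum to at most $\|\phi(x)\|^2_{\Lambda_j^{-1}}$. By Hoeffding's inequality and a union bound over $(i,a,b)$, a fixed pair $(s,\omega)$ is invalid with probability at most

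$$2I|\mathcal A|m^Ie^{-2(\gamma-1)^2}\le\frac\delta{4H}\cdot\frac1{4dT^2}.$$

By Markov's inequality, all $H$ models are reliable except with probability $\delta/4$.

**Coverage.** Let $\pi$ be $1/H$-obedient everywhere. Obtain $\pi'$ from $\pi$ by recommending $\arg\max_b\|\phi\|_{\Lambda_j^{-1}}$ at step $j$. Then $\pi'\in\Pi_\rho$ in call $j$. Since $\Lambda^t\preceq\Lambda_j$, Lemma 4.4(c) gives

$$n\,\mathbb E^\pi\min\{\tau_*,\max_b\|\phi(s_j,\omega_j,a_j,b)\|_{\Lambda_j^{-1}}\}\le\tau_*\sum_tU^t(\pi')\lesssim\tau_*\sum_tU^t(\pi^t)+\tau_*H^2d^2\sqrt n.$$

Apply (F3), with failure probability $\delta/(4H)$, to replace $U^t(\pi^t)$ by the realized value $e_j^t(x_j)$. By (F2), unflagged rounds contribute $\lesssim\sqrt{dn}$ to $\tau_*\sum_te_j^t(x_j)$. Flagged rounds contribute at most $\tau_*\sqrt{nN_0}\lesssim\tau_*Hd\sqrt n$.

Since $\tau_*H^2d^2\le\sqrt d$, the right side is $\lesssim\sqrt{dn}$, uniformly in $\pi$. Finally, $\min\{\tau_*,u_j^0\}\le\gamma\min\{\tau_*,\max_b\|\phi\|_{\Lambda_j^{-1}}\}$ and $\gamma\sqrt d\lesssim\sqrt D$. ∎

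### E.2 Proof of Theorem 4.6

The events of Lemma 4.4 for all $H+1$ calls and of Lemma 4.5 hold together with probability at least $1-\delta$. Each policy is played at most twice, so it suffices to sum over rounds.

**Regret.** Exploration takes $2Hn\le T/2$ episodes and costs at most $2H^2n$. In the last call, $U^t(\pi)=V^\pi/H$ and $\Pi_\rho$ is the set of obedient policies. By Lemma 4.4(c), that call costs

$$\lesssim H\big(H^{3/2}d^2+Hd/\tau_*\big)\sqrt T\lesssim H^4d^{5/2}\sqrt T.$$

**Violation during exploration.** Here $\sum_h\rho_h\le2$ and $H\tau=1$. Lemma 4.4(a) gives $\mathrm{CV}^{\pi^t}\le6+6p^t+2H\zeta_t$. Sum over the $n$ rounds of each of the $H$ calls, and use $n\le T/H^2$. The total is

$$\lesssim Hn+H^3d\sqrt n+H^2\sqrt{Mn}\le Hn+H^2d\sqrt T+H\sqrt{MT}.$$

**Violation during exploitation.** Put $Y(\pi)=\sum_h\mathbb E^\pi\min\{\tau_*,u_h^0(s_h,\omega_h,a_h)\}$. Lemma 4.4(a) gives

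$$\mathrm{CV}^{\pi^t}\le4Y(\pi^t)+6p^t+2H\zeta_t.$$

If $\zeta_t>1/(3H)$, then $Y(\pi^t)\le H\tau_*\le H\zeta_t$.

Otherwise, form $\tilde\pi$ from $\pi^t$ by substituting an obedient scheme at each state that is not good or has $p_h^t(s)>1/(18H)$. At every other state, Lemma 4.4(a) bounds the violation by $4\tau_*+2/(3H)\le1/H$. So Lemma 4.5 applies to $\tilde\pi$ and gives $Y(\tilde\pi)\lesssim H\sqrt{D/n}$.

The trajectories of $\pi^t$ and $\tilde\pi$ can be coupled until they meet a substituted state. By Markov's inequality, this happens with probability at most $H/T+18Hp^t$. Since $H^2\tau_*\le1/12$,

$$Y(\pi^t)\le Y(\tilde\pi)+H\tau_*\big(H/T+18Hp^t\big)\lesssim H\sqrt{D/n}+1/T+p^t.$$

In both cases $\mathrm{CV}^{\pi^t}\lesssim H\sqrt{D/n}+p^t+H\zeta_t$. By Lemma 4.4(b), the sum over $t$ is

$$\lesssim HT\sqrt{D/n}+H\sqrt{MT}+Hd\sqrt T/\tau_*.$$

The last term equals $12H^3d^{5/2}\sqrt T$. Adding the two phases proves the bound on $\mathrm{CV}(T)$, and substituting the stated value of $n$ gives (1). ∎
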